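# Visiting All but $d$ Targets in Generalised Reachability Games with Mostly Singleton Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalised reachability game, Eve tries to visit every set in a family of target sets, and Adam tries to stop her. Bose et al. solve such games in time $O(mn2^k)$, where $m$ counts the edges, $n$ the singleton targets and $k$ the larger targets. We reduce this bound to $O(m(n+2^k))$ and extend it to games in which Eve may miss some targets. For every fixed $d$, we decide whether she can visit all but at most $d$ of the $N=n+k$ targets in time $O(mN^d(N+2^k))$. Under the Strong Exponential Time Hypothesis, neither term of this bound admits a polynomial improvement, for any $d$. When $d$ is part of the input and $k=O(\log m)$, we show that the problem is coNP-complete. This settles the complexity of maximising the number of visited singleton targets, which was only known to lie between coNP and PSPACE.

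## 1 Introduction

A controller that faces an unpredictable environment is commonly modelled by a game on a finite graph. Two players, Eve and Adam, move a token along the edges, and the resulting path determines the winner. In a *generalised reachability game*, the controller Eve has several tasks, each of which is completed by a visit to a given set of vertices.

These games are PSPACE-complete, but they can be solved in polynomial time when every target is a single vertex [6]. Bose, Hausmann, Paul, Schewe and Zhanabekova [1] showed that a few larger targets do no harm: a game with $m$ edges, $n$ singleton targets and $k$ other targets can be solved in time $O(mn2^k)$. The later extended version [2] has the same bound.

When Eve cannot complete all her tasks, one wants to know how many she can complete. The method of [1] does not answer this question. It relies on a fixed order of the singleton targets, which need not exist once a single miss is allowed. Nor does it suffice to delete some targets in advance, since the targets that Eve misses may depend on Adam's moves. Even for $k=0$, the complexity of the maximisation problem is left open in [1, 2].

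**Our Contributions.** Let $N=n+k$ be the number of targets.

- We solve generalised reachability games in time $O(m(n+2^k))$ (Theorem 2).
- Our main result extends this to every fixed number $d$ of missed targets, with running time $O(mN^d(N+2^k))$ (Theorem 4). For $d\ge1$, we know of no earlier polynomial algorithm, even when $k=0$.
- Under the Strong Exponential Time Hypothesis (SETH), both terms of this bound are optimal up to subpolynomial factors, for every fixed $d\ge 0$ (Theorem 5).
- With the threshold as part of the input, the maximisation problem is coNP-complete when $k=O(\log m)$, and in particular when all targets are singletons (Theorem 3).

**Related Works.** Fijalkow and Horn [6] initiated the classification of these games by the size of their targets. We use two of their ideas. One is to order singleton targets by their attractors. The other, which they use to bound Adam's memory, is to let him pretend that a maximal set of targets has already been visited. We apply it to sets of vertices, which yields strategies for which the number of visited singletons adds up over strongly connected components.

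Chatterjee, de Alfaro and Majumdar [3] studied the maximisation problem under the name *maximal coverage*. They proved it PSPACE-complete in general, and coNP-complete on arenas in which Eve can always force a return to the start. Their certificate is a single end component. Theorem 3 restricts the targets and allows every arena, and its certificate is a family of components linked by budgets. Weighted objectives are studied in [8].

For singleton targets, a reduction from vertex cover is given in [1]. The result is stated there as NP-hardness. Under many-one reductions it is coNP-hardness, as stated in [2].

Conditional lower bounds for generalised Büchi games and related planning problems appear in [4, 5]. Our reduction for $d=k=0$ is close to the one in [4], and all our reductions use the split-and-list technique of Williams [9].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. An *arena* $\mathcal A$ is a finite directed graph $(V,E)$ whose vertices are divided between Eve and Adam. Every vertex has a successor, so $|V|\le m=|E|$. The owner of the current vertex chooses the next one, and a *strategy* may base this choice on the whole history. The resulting infinite path is a *play*.

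A *game* $\mathcal G=(\mathcal A,s,\mathcal F,T)$ has a start vertex $s$, a set $T\subseteq V$ of $n$ singleton targets, and a family $\mathcal F=\{F_1,\dots,F_k\}$ of further target sets. We put $N=n+k$.

The *colours* of a vertex $v$ are $\mathrm{col}(v)=\{i\mid v\in F_i\}$. We call $v$ *fresh* for $S\subseteq[k]$ if $\mathrm{col}(v)\not\subseteq S$. For $X\subseteq V$, let $\mathrm{col}(X)=\bigcup_{v\in X}\mathrm{col}(v)$. The *weight* and the *score* of $X$ are
$$\|X\|=|X\cap T|,\qquad \mathrm{score}(X)=\|X\|+|\mathrm{col}(X)|.$$
We apply these notions to a path through its set of vertices. Thus the score of a play is the number of targets it visits. We consider three problems.

> **GenReach:** Given $\mathcal G$, can Eve ensure score $N$?
>
> **AllBut$_d$:** Given $\mathcal G$, can Eve ensure a score of at least $N-d$?
>
> **MaxGenReach:** Given $\mathcal G$ and a threshold, can Eve ensure that the score reaches the threshold?

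Adam *holds the score to $b$* if he has a strategy under which every play from $s$ has score at most $b$. Recording the visited vertices gives an ordinary reachability game. By determinacy, Adam therefore holds the score to $b$ exactly when Eve cannot ensure $b+1$.

**Theorem 1** ([1]; [2, Theorems 3.5 and 5.4]). *GenReach can be solved in time $O(mn2^k)$ for $n\geq 1$. MaxGenReach is in PSPACE, and it is coNP-hard already for $k=0$.*

The *attractor* $\mathrm{Attr}(X)$ consists of the vertices from which Eve can force a visit to $X$. This operator is monotone and idempotent. A set $Z$ is a *trap* if every vertex of Eve in $Z$ has all its successors in $Z$, and every vertex of Adam in $Z$ has some successor in $Z$. Adam can keep the token in a trap forever. The largest trap disjoint from $X$ is $V\setminus\mathrm{Attr}(X)$.

The usual backward search computes an attractor in time $O(m)$. It is *incremental*: if vertices are added to $X$ one at a time and the search is resumed after each addition, every edge is still examined at most once. In total time $O(m)$, we thus learn at which addition each vertex enters the attractor.

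Running times refer to a RAM whose words can address the tables used. Hidden constants may depend on $d$.

## 3 Solving Generalised Reachability Games

The algorithm of [1] spends time $O(m)$ on each pair of a singleton target and a set of colours. We show that one incremental computation serves all singleton targets at once.

**Theorem 2.** *GenReach can be solved in time $O(m(n+2^k))$.*

*Proof.* We begin as in [6] and compute $\mathrm{Attr}(\{t\})$ for all $t\in T$. If there are two targets neither of which lies in the attractor of the other, Adam wins: once one of them is visited, he avoids the other. Otherwise we number $T=\{t_1,\dots,t_n\}$ so that the sets $A_j=\mathrm{Attr}(\{t_j\})$ satisfy $A_1\subseteq\dots\subseteq A_n$. This takes time $O(mn)$. Put $A_{n+1}=V$.

For $0\le j\le n$ and $S\subseteq[k]$, let $W_j(S)$ be the set of vertices from which Eve can force visits to all of $t_{j+1},\dots,t_n$ and to all $F_i$ with $i\notin S$. These sets increase with $j$ and are closed under $\mathrm{Attr}$. Eve wins the game iff $s\in W_0(\emptyset)$.

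Fix $S$, and let $Y_j$ be the set of vertices in $W_j(S)$ that are fresh for $S$. Define $J\subseteq\{0,\dots,n\}$ as follows: $n\in J$ iff $S=[k]$, and for $j<n$, we have $j\in J$ iff $t_{j+1}\in W_{j+1}(S)$. We claim that
$$W_j(S)=\begin{cases}A_{j+1}&\text{if }j\in J,\\ \mathrm{Attr}(Y_j)&\text{otherwise.}\end{cases}\tag{1}$$

The inclusions $\mathrm{Attr}(Y_j)\subseteq W_j(S)\subseteq A_{j+1}$ always hold. Suppose that $j\in J$. If $j=n$, there is nothing to visit. If $j<n$, then $t_{j+1}\in W_j(S)$, and hence $A_{j+1}\subseteq W_j(S)$.

Suppose that $j\notin J$, and let Eve follow a winning strategy from $v\in W_j(S)$. Some target remains to be visited, so every play has a first vertex $u$ that is fresh or belongs to $\{t_{j+1},\dots,t_n\}$. No required target is visited before $u$, so $u\in W_j(S)$. If $u=t_l$ with $l>j$, then $t_{j+1}\in A_l\subseteq W_j(S)\subseteq W_{j+1}(S)$, contradicting $j\notin J$. Thus $u\in Y_j$, which shows $v\in\mathrm{Attr}(Y_j)$ and proves (1).

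The algorithm stores only the numbers $\theta(v,S)=\min\{j\mid v\in W_j(S)\}$, with $\min\emptyset=\infty$. It treats the sets $S$ in order of decreasing size.

For a fresh vertex $u$, the number $\theta(u,S)=\theta(u,S\cup\mathrm{col}(u))$ is already known. We bucket-sort the fresh vertices by these numbers. One incremental computation then gives $\min\{j\mid v\in\mathrm{Attr}(Y_j)\}$ for every $v$.

By (1), an index $j<n$ lies in $J$ iff $j+1\in J$ or $t_{j+1}\in\mathrm{Attr}(Y_{j+1})$. So $J$ is downward closed and is found in one pass. Finally, $\theta(v,S)$ equals the least $j$ with $v\in A_{j+1}$ if this $j$ lies in $J$. Otherwise it equals $\min\{j\mid v\in\mathrm{Attr}(Y_j)\}$. Each set $S$ therefore costs time $O(m)$. ∎

## 4 Maximum Generalised Reachability

We first bring Adam's strategies into a normal form. We then derive the coNP bound and the algorithm for AllBut$_d$ from it, and finish with the lower bounds.

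### 4.1 Strategies of Adam

**Lemma 1.** *Suppose that Adam holds the score to $b$. Then there is a finite directed graph $H$, with a root $p_0$ and a labelling $\lambda$ of its nodes by vertices, such that $\lambda(p_0)=s$ and the following hold.*

1. *If $\lambda(p)$ belongs to Eve, the labels of the successors of $p$ are exactly the successors of $\lambda(p)$. Otherwise $p$ has one successor, labelled by a successor of $\lambda(p)$.*
2. *Every finite path $\pi$ from $p_0$ satisfies $\mathrm{score}(\lambda(\pi))\le b$.*
3. *If $q$ is reachable from $p$ and $\lambda(q)=\lambda(p)$, then $q=p$.*

*Proof.* Call a pair $(v,P)$ with $v\in P\subseteq V$ *safe* if Adam has a strategy from $v$ under which every play $\pi$ satisfies $\mathrm{score}(P\cup\pi)\le b$. The nodes of $H$ are the safe pairs $(v,P)$ in which $P$ is inclusion-maximal for the given $v$. We put $\lambda(v,P)=v$. Since $(s,\{s\})$ is safe, some node has label $s$, and we take it as the root.

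Let $(v,P)$ be a node. If $v$ belongs to Eve, then $(u,P\cup\{u\})$ is safe for every successor $u$ of $v$. If $v$ belongs to Adam, this holds for some successor $u$, and we fix one. For each of these $u$, add an edge to one node $(u,P')$ with $P'\supseteq P\cup\{u\}$. This gives item 1.

The second component never shrinks along an edge. The labels of a path ending in $(v,P)$ therefore lie in $P$, and $\mathrm{score}(P)\le b$. This gives item 2. If $(v,P')$ is reachable from $(v,P)$, then $P\subseteq P'$, and maximality gives item 3. ∎

**Example 1.** Let Eve move from $s$ to one of two singleton targets. Both lead to a vertex $u$ of Adam, which has an edge back to each of them. Adam holds the score to $1$ by always returning to the target that Eve chose. Here $H$ needs two nodes labelled $u$, but neither is reachable from the other.

For a node $p$, let $Z(p)$ be the set of labels of the nodes reachable from $p$, including $p$. Let $R(p)$ be the set of labels in the strongly connected component of $p$. A node is *below* $p$ if it is reachable from $p$ and lies outside this component. For $S\subseteq[k]$, put
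$$h(p,S)=\max\bigl\{\|\lambda(\pi)\|+|S\cup\mathrm{col}(\lambda(\pi))| \;:\; \pi\text{ is a finite path from }p\bigr\}.$$
Then $h(p,S)\le N$ and $h(p_0,\emptyset)\le b$.

**Lemma 2.** *Let $p$ be a node, $S\subseteq[k]$ and $S'=S\cup\mathrm{col}(R(p))$. Then $Z(p)$ is a trap and $h(p,S)\ge\|R(p)\|+|S'|$. Moreover, every node $q$ below $p$ satisfies*
$$Z(q)\subseteq Z(p)\setminus R(p)\qquad\text{and}\qquad h(p,S)\ge\|R(p)\|+h(q,S').$$

*Proof.* Item 1 of Lemma 1 shows that $Z(p)$ is a trap, and item 3 shows that $Z(q)$ is disjoint from $R(p)$. A path from $p$ through all nodes of its component gives the first inequality. For the second, extend this path to $q$, and then by a path attaining $h(q,S')$. The last part has no label in $R(p)$, so the weights add. ∎

### 4.2 Arbitrary Thresholds

Lemma 2 suggests that Adam can play in phases. He pays for the singleton targets of a phase in advance and forgets them afterwards.

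**Theorem 3.** *For every constant $\kappa\ge0$, MaxGenReach is coNP-complete on games with $k\le\kappa\log m$. In particular, it is coNP-complete when all targets are singletons.*

*Proof.* Hardness is part of Theorem 1. For membership, a *certificate* consists of a partial function $g\colon V\times2^{[k]}\to\{0,\dots,N\}$ and, for each $(v,S)$ in its domain, a set $R\subseteq V$ containing $v$. Writing
$$S'=S\cup\mathrm{col}(R),\qquad c=g(v,S)-\|R\|,\qquad Q=R\cup\{u\mid g(u,S')\text{ is defined and at most }c\},$$
we require for each such pair that

- $c\ge|S'|$, and
- every vertex of Eve in $R$ has all its successors in $Q$, and every vertex of Adam in $R$ has some successor in $Q$.

A certificate has polynomial size and can be checked in polynomial time. We claim that Adam holds the score to $b$ iff there is a certificate with $g(s,\emptyset)\le b$.

For one direction, take $H$ from Lemma 1. For each label $v$, let $g(v,S)$ be the minimum of $h(p,S)$ over the nodes $p$ labelled $v$, and let $R=R(p)$ for a node attaining it. Every edge leaving the component of $p$ leads below $p$. Both requirements thus follow from Lemma 2 and item 1 of Lemma 1.

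For the converse direction, Adam plays in phases. Each phase begins with a pair $(v,S)$, where $v$ is the current vertex. Let $a$ be the weight of the set of vertices visited strictly before the phase. Adam maintains the invariant
$$\text{all colours seen strictly before the phase lie in }S,\qquad\text{and}\qquad a+g(v,S)\le b.\tag{I}$$
It holds for the initial pair $(s,\emptyset)$.

While the token is in the set $R$ of the current pair, Adam moves into $Q$. During this time the score is at most $a+\|R\|+|S'|\le a+g(v,S)\le b$. If the token leaves $R$ at a vertex $u$, then $g(u,S')\le c$. Since $a$ has grown by at most $\|R\|$, a new phase with the pair $(u,S')$ satisfies (I). Every phase contains a move, because $v\in R$. So this defines a strategy, and the score never exceeds $b$. ∎

### 4.3 All but $d$ Targets

For fixed $d$, we can replace the guessed sets of Theorem 3 by a short list of candidates. The reason is that, unless Adam wins outright, all traps of a given weight contain almost the same singleton targets.

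**Theorem 4.** *For every fixed $d\ge0$, AllBut$_d$ can be solved in time $O(mN^d(N+2^k))$.*

*Proof.* The case $d=0$ is Theorem 2, and the case $d\ge N$ is trivial. Let $1\le d<N$ and $b=N-d-1$. We say that Adam *wins* if he holds the score to $b$.

**Step 1: Light traps.** Call $D\subseteq T$ *independent* if $t\notin\mathrm{Attr}(D\setminus\{t\})$ for all $t\in D$. Subsets of independent sets are independent. We compute $\mathrm{Attr}(D)$ for all $D\subseteq T$ with $|D|\le d+1$, and use these sets to look for an independent set of size $d+2$.

If there is such a set $D$, Adam wins. He waits for the first visit to some $t\in D$ and then avoids $D\setminus\{t\}$. From now on we assume that all independent sets have size at most $d+1$.

Let $\rho(v)$ be the least weight of a trap containing $v$. Then
$$\rho(v)=\min\bigl\{\|V\setminus\mathrm{Attr}(D)\| \;:\; D\subseteq T,\ |D|\le d+1,\ v\notin\mathrm{Attr}(D)\bigr\}.\tag{2}$$
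Indeed, each set $V\setminus\mathrm{Attr}(D)$ on the right is a trap containing $v$. Conversely, given a trap $Z\ni v$, choose a minimal $D\subseteq T\setminus Z$ with $T\setminus Z\subseteq\mathrm{Attr}(D)$. By minimality and idempotence, $D$ is independent. The trap $V\setminus\mathrm{Attr}(D)$ contains $Z$ and has the same weight. This proves (2), which we use to compute $\rho$.

For $0\le z\le n$, put
$$U_z=\{v\mid\rho(v)\le z\},\qquad T_z=T\cap U_z.$$
Thus $U_z$ is the union of all traps of weight at most $z$. If $|T_z|>z+d$ for some $z$, Adam wins. He waits for the first visit to $U_z$ and then stays in a trap of weight at most $z$. From now on we assume $|T_z|\le z+d$ for all $z$, and call $z$ *tight* if equality holds.

Since $n\le|V|\le m$, this step takes time $O(mN^{d+1})$.

**Step 2: The algorithm.** An *option* is a pair $(z,X)$ with $0\le z\le n$, $X\subseteq T_z$ and $|X|=|T_z|-z$. In particular, $|X|\le d$. The option is *available* at $v$ if $\rho(v)\le z\le\rho(v)+d$. Its *forbidden set* is
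$$D(z,X)=\begin{cases}X&\text{if }z\text{ is tight},\\ X\cup(T\setminus T_z)&\text{otherwise.}\end{cases}$$
At each vertex, $O(N^d)$ options are available. There are also only $O(N^d)$ distinct forbidden sets: in the first case the set is a $d$-element subset of $T$, and in the second case $|X|\le d-1$.

We compute numbers $g(v,S)$, treating the sets $S\subseteq[k]$ in order of decreasing size. Below, "fresh" refers to the current set $S$.

1. Initialise $g(v,S)$ to the minimum of $\rho(v)+k$ and all $g(v,S\cup\{i\})$ with $i\in[k]\setminus S$.
2. For $c=|S|,\dots,N$, perform the following *round*. Let
$$B_c=\{u\text{ fresh}\mid g(u,S)>c\},\qquad L_c=\{t\in T\mid g(t,S)\le c\}.$$
For every vertex $v$ and every option $(z,X)$ available at $v$ with $v\notin\mathrm{Attr}(D(z,X)\cup B_c)$, set
$$g(v,S)\leftarrow\min\bigl\{g(v,S),\ c+|T_z\setminus(X\cup L_c)|\bigr\}.\tag{3}$$

We declare Adam the winner iff $g(s,\emptyset)\le b$.

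Suppose that (3) strictly lowers $g(v,S)$ in round $c$. Then the old value exceeds $c$, so $v\notin L_c$. Also $v$ is not fresh, as it would otherwise lie in $B_c$. If $v\in T$, then $v\in T_z\setminus(X\cup L_c)$, so the new value still exceeds $c$.

It follows that fresh vertices keep their initial values, and that the definitions of $B_c$ and $L_c$ give the same sets when read with the final values. From now on, $g$ denotes the final values. The initialisation ensures that $g(v,S)\le g(v,S')$ whenever $S\subseteq S'$.

**Step 3: If $g(s,\emptyset)\le b$, then Adam wins.** Adam gives priority to the following rule.

> Suppose that the token is in $U_z$ for the first time, where $z$ is tight, and that some target in $T\setminus T_z$ is still unvisited. Then stay forever in a trap of weight at most $z$ containing the current vertex.

Such a trap lies inside $U_z$. If the rule is applied, Eve therefore misses at least $d$ targets in $T_z$ and one in $T\setminus T_z$, and Adam wins.

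As long as the rule does not apply, Adam plays in phases and maintains the invariant (I) from the proof of Theorem 3, starting with $(s,\emptyset)$. For a phase with the pair $(v,S)$, he considers how $g(v,S)$ was obtained.

*(a) $g(v,S)=g(v,S\cup\{i\})$ for some $i\notin S$.* He adds $i$ to $S$, which preserves (I). After at most $k$ such steps, another case applies.

*(b) $g(v,S)=\rho(v)+k$.* He stays forever in a trap of weight $\rho(v)$. The score is at most $a+\rho(v)+k\le b$.

*(c) The value was set by a strict decrease in (3), with option $(z,X)$ in round $c$.* He stays outside $\mathrm{Attr}(D(z,X)\cup B_c)$. The next phase begins at the first vertex $u$ that is fresh or lies in $L_c$, if there is one. Since $v$ is neither, the present phase contains a move.

In case (c), every singleton target that is visited for the first time in this phase lies in $T_z\setminus(X\cup L_c)$. Indeed, $X$ is forbidden, and the vertices of the phase lie outside $L_c$. If $z$ is not tight, then $T\setminus T_z$ is forbidden as well. If $z$ is tight, then all of $T\setminus T_z$ was visited before the phase, because $v\in U_z$ and the priority rule has not applied.

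No vertex of the phase is fresh, and $|S|\le c$. So the score during the phase is at most
$$a+|T_z\setminus(X\cup L_c)|+c=a+g(v,S)\le b.$$
If the phase ends, then $g(u,S)\le c$, since $u$ either lies in $L_c$ or is fresh and outside $B_c$. The pair $(u,S)$ thus satisfies (I). Hence the score never exceeds $b$.

**Step 4: If Adam wins, then $g(s,\emptyset)\le b$.** Take $H$ from Lemma 1, and put
$$h'(p,S)=\max\{h(p,S),\ \|Z(p)\|+k-d-1\}.$$
We have $h'(p_0,\emptyset)\le b$. It therefore suffices to show that $g(\lambda(p),S)\le h'(p,S)$ for all $p$ and $S$. We use induction on the number of nodes reachable from $p$.

Let $v=\lambda(p)$, $Z=Z(p)$, $R=R(p)$ and $z=\|Z\|$. Since $Z$ is a trap containing $v$, we have $\rho(v)\le z$ and $Z\subseteq U_z$. If $z>\rho(v)+d$, then
$$g(v,S)\le\rho(v)+k\le z+k-d-1\le h'(p,S).$$
Otherwise let $X=T_z\setminus Z$. Then $(z,X)$ is an option available at $v$, and $D(z,X)$ is disjoint from $Z$.

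Put $S'=S\cup\mathrm{col}(R)$ and $c=h'(p,S)-\|R\|$. By Lemma 2, we have $|S'|\le c\le N$, and every node $q$ below $p$ satisfies
$$h(q,S')\le h(p,S)-\|R\|\qquad\text{and}\qquad\|Z(q)\|\le z-\|R\|.$$
Thus $h'(q,S')\le c$, and the induction hypothesis gives
$$g(u,S')\le c\qquad\text{for all }u\in Z\setminus R.\tag{4}$$

Consider round $c$ for the set $S'$. No vertex of $R$ is fresh for $S'$, so (4) shows that $Z$ is disjoint from $B_c$. As $Z$ is a trap, we obtain $v\notin\mathrm{Attr}(D(z,X)\cup B_c)$. By (4) again, $T_z\setminus(X\cup L_c)=(T\cap Z)\setminus L_c\subseteq R$. The update (3) now yields
$$g(v,S)\le g(v,S')\le c+\|R\|=h'(p,S).$$

**Step 5: Running time.** We list the options once, with pointers to their forbidden sets, in time $O(N^{d+1})$. It remains to treat each set $S$ in time $O(mN^d)$. The initialisation costs $O(|V|N)$.

The sets $B_c$ are nested and known before the first round. We sort the fresh vertices by decreasing value. For each distinct forbidden set $D$, we add them to $D$ in this order in one incremental attractor computation. This gives, for every $v$, the least $c$ with $v\notin\mathrm{Attr}(D\cup B_c)$, if there is one. The total cost is $O(mN^d)$.

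There are $O(|V|N^d)$ triples $(v,z,X)$ with $(z,X)$ available at $v$. We now know from which round on each triple is *active*, meaning that it takes part in (3). We sort the triples into buckets accordingly.

For each triple we maintain the number $|X\setminus L_c|$, using for each $t\in T$ a list of the triples with $t\in X$. The sets $L_c$ increase, so this number changes at most $d$ times. For each pair $(v,z)$ and each $j\in\{0,\dots,d\}$, we count the active triples with $|X\setminus L_c|=j$. Over all rounds, this costs $O(|V|N^d)$.

In each round, we compute $L_c$ and, by prefix sums, all numbers $|T_z\setminus L_c|$ in time $O(|V|)$. Since
$$|T_z\setminus(X\cup L_c)|=|T_z\setminus L_c|-|X\setminus L_c|,$$
the best update for $(v,z)$ is given by the largest $j$ with a nonzero count. Each vertex has at most $d+1$ values of $z$, so the updates of one round cost $O(|V|)$.

The time for one set $S$ is therefore $O(mN^d+|V|N)=O(mN^d)$. Together with Step 1, this gives the claimed bound. ∎

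**Corollary 1.** *For every fixed $d$, AllBut$_d$ is in P on games with $k=O(\log m)$.*

### 4.4 Lower Bounds

SETH [7] asserts that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. We show that it accounts for each term in Theorem 4.

**Theorem 5.** *Let $d\ge0$ and $0<\varepsilon<1$. Assuming SETH, AllBut$_d$ cannot be solved*

1. *in time $O((mN^{d+1})^{1-\varepsilon})$, even on games with $k=0$;*
2. *in time $O(mN^{d+1}+(mN^d2^k)^{1-\varepsilon})$.*

*Proof.* Let $\varphi$ be an $r$-CNF formula with $\nu$ variables, and hence with polynomially many distinct clauses. We add a constant number of variables if divisibility requires it. We also add the clause $x\vee\neg x$ for every variable $x$. In both parts, we construct a game in which Eve can ensure score $N-d$ iff $\varphi$ is unsatisfiable.

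(1) Let $\nu=(d+2)w$, and split the variables into *blocks* $I_0,\dots,I_{d+1}$ of size $w$. An assignment $\beta$ of $I_0$ *leaves open* the clauses in which it makes no literal true. It is *admissible* if each of these clauses has a literal outside $I_0$. If no assignment is admissible, then $\varphi$ is unsatisfiable. Otherwise we build the following arena, which starts at a vertex called the *hub*.

- At the hub, Adam chooses an admissible assignment $\beta$.
- At $\beta$, Eve chooses a clause $C$ that $\beta$ leaves open.
- At $C$, Adam chooses a literal $\ell$ of $C$ outside $I_0$.
- At a literal $\ell$ over $I_i$, Eve chooses an assignment $\alpha$ of $I_i$ that makes $\ell$ false.
- From $\alpha$, the token returns to the hub.

There is one vertex for each assignment, clause and literal that can be chosen. The singleton targets are the assignments of $I_1,\dots,I_{d+1}$. Both $m$ and $N$, and also the construction time, are at most $2^{w+o(w)}$.

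Suppose that $\beta,\alpha_1,\dots,\alpha_{d+1}$ together satisfy $\varphi$. Adam always chooses this $\beta$ and a true literal. Then none of the $d+1$ targets $\alpha_i$ is visited.

Suppose that $\varphi$ is unsatisfiable. As long as some block $I_i$ with $i\ge1$ has two unvisited assignments, Eve takes a variable $x$ on which they differ and chooses the clause $x\vee\neg x$. Whichever literal Adam chooses, she can visit one of the two. Eventually each of these blocks has at most one unvisited assignment.

If $d+1$ targets remain, they form a total assignment together with Adam's next choice of $\beta$. Eve chooses a clause that this assignment falsifies, and can then visit one more target.

An algorithm as in item 1 would thus decide satisfiability in time $2^{(1-\delta)\nu+o(\nu)}$, where $\delta=\min\{\varepsilon,1/2\}$ does not depend on $r$. This contradicts SETH.

(2) Let $\nu=(d+3)w$. We use blocks $I_0,\dots,I_d$ of size $w$ as above, and split the other $2w$ variables into $O(\sqrt w)$ *groups* of size at most $\lceil\sqrt w\rceil$.

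A group with $y$ variables receives its own palette of $y+O(\log w)$ colours. This is enough to give its assignments $\gamma$ distinct sets $\mathrm{code}(\gamma)$, each containing exactly half of the palette. We add one further colour $*$, so that $k=2w+o(w)$. The arena is modified as follows.

- The game starts with an *opening*. For each group in turn, Adam chooses an assignment $\gamma$ by passing through a vertex with colours $\mathrm{code}(\gamma)$. The token then moves to the hub.
- For each colour $j$ there is a sink $\bot_j$, whose only edge is a loop and which has all colours except $j$.
- At a literal over a group, Adam chooses an assignment $\gamma'$ of that group that makes the literal true, by moving to a new uncoloured vertex. From there, Eve moves to a sink $\bot_j$ with $j$ in the palette of the group and outside $\mathrm{code}(\gamma')$.
- At each $\beta$, Eve may also move to $\bot_*$.

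Again $m$, $N$ and the construction time are at most $2^{w+o(w)}$.

If $\varphi$ is satisfiable, Adam makes all his choices according to one satisfying assignment. Eve then misses $d$ singleton targets. If the play reaches a sink $\bot_j$ with $j\ne *$, then $j$ did not occur in the opening and is missed as well. Otherwise the colour $*$ is missed.

If $\varphi$ is unsatisfiable, Eve first plays as in part 1 until each of $I_1,\dots,I_d$ has at most one unvisited assignment. No literal over a group is reached during this stage. If fewer than $d$ singleton targets remain, she moves to $\bot_*$ and misses at most $d$ targets in total.

Otherwise the remaining singleton targets, the opening and Adam's next $\beta$ form a total assignment, and Eve chooses a clause that it falsifies. If Adam answers with a literal over a block, she visits one more singleton target and then moves to $\bot_*$. If he answers with a literal over a group, his next choice $\gamma'$ differs from his opening choice $\gamma$ for that group. Eve moves to $\bot_j$ for some $j\in\mathrm{code}(\gamma)\setminus\mathrm{code}(\gamma')$, and has then seen every colour. In both cases she misses at most $d$ targets.

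We have $mN^{d+1}\le2^{(d+2)w+o(w)}$ and $mN^d2^k\le2^{\nu+o(\nu)}$. An algorithm as in item 2 would thus decide satisfiability in time $2^{(1-\delta)\nu+o(\nu)}$ with $\delta=\min\{\varepsilon,1/(d+3)\}$, which again contradicts SETH. ∎

## 5 Discussion

We have shown that the singleton targets and the larger targets contribute separate terms to the cost of solving a generalised reachability game. With logarithmically many larger targets, the problem stays polynomial for any fixed number of misses. Each permitted miss adds a factor $N$ to the bound, and under SETH this cannot be avoided.

For arbitrary thresholds and logarithmically many larger targets, the problem is coNP-complete. In particular, MaxGenReach with singleton targets is not PSPACE-hard unless NP = PSPACE. This contrasts with targets of size two, for which it is PSPACE-complete [1].

Our lower bounds are stated in terms of the number of edges, and the reductions produce sparse arenas. We leave open whether dense arenas admit faster algorithms.

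## References

[1] S. Bose, D. Hausmann, S. Paul, S. Schewe, T. Zhanabekova (2025): *Generalised Reachability Games Revisited.* GandALF 2025. arXiv:2509.14091.

[2] S. Bose, N. Fijalkow, D. Hausmann, F. Horn, S. Paul, S. Schewe, T. Zhanabekova (2026): *Generalised Reachability Games.* arXiv:2607.14199.

[3] K. Chatterjee, L. de Alfaro, R. Majumdar (2008): *The Complexity of Coverage.* APLAS 2008, LNCS 5356, pp. 91–106.

[4] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer (2016): *Conditionally Optimal Algorithms for Generalized Büchi Games.* MFCS 2016, LIPIcs 58, pp. 25:1–25:15.

[5] K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil (2018): *Algorithms and Conditional Lower Bounds for Planning Problems.* arXiv:1804.07031.

[6] N. Fijalkow, F. Horn (2010): *The surprizing complexity of generalized reachability games.* arXiv:1010.2420.

[7] R. Impagliazzo, R. Paturi (2001): *On the Complexity of k-SAT.* Journal of Computer and System Sciences 62(2), pp. 367–375.

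[8] O. Kupferman, N. Shenwald (2024): *Games with Weighted Multiple Objectives.* ATVA 2024, LNCS 15054, pp. 110–132.

[9] R. Williams (2005): *A new algorithm for optimal 2-constraint satisfaction and its implications.* Theoretical Computer Science 348(2–3), pp. 357–365.
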